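# A Short Proof of the Scoring-Rule Characterization of Self-Fulfilling Declarations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits a theorem of Oka, Todo, Sakurai, and Yokoo (2014) on paying an agent to forecast her own action. In their model, a risk-neutral agent with quasi-linear utility declares a distribution over finitely many actions, observes one of finitely many scenarios, and then acts. The theorem says that a reward function is a strictly proper scoring rule exactly when every agent has an optimal declaration and all her optimal declarations are self-fulfilling.

We give a short, self-contained proof. One chain of inequalities shows both that optimal declarations exist and that they are self-fulfilling. The converse is proved directly, for all real-valued reward functions, whereas the original argument assumes bounded rewards.

## Introduction

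This paper concerns a forecaster who controls the event that she forecasts. Suppose a city asks a volunteer whether she will measure street noise tomorrow morning or tomorrow evening. She does not yet know her schedule, so she answers with probabilities. Her payment depends on this answer and on the time she eventually picks. The city wants the answer to be *self-fulfilling*: acting in her own interest tomorrow, she should be able to realize the very probabilities she announced.

Oka et al. (2014) showed that strictly proper scoring rules are the only reward functions that guarantee this for every agent, and that all of them do. Their Theorems 1 and 2 give the two directions, on the understanding that an optimal declaration is available. Their Theorems 3–5 show that a strictly proper rule always provides one.

We first prove sufficiency and existence together, from a single inequality. This takes the place of their Theorems 1, 3, 4, and 5 and the three arguments by contradiction in those proofs. Next, we prove necessity by constructing, for each distribution $q$, an agent whose only optimal declaration must be $q$. Reading off her utility gives the definition of strict properness.

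The original proof is already elementary, and ours builds on its ingredients, so the gain is one of economy. The saving in length comes from the first direction. The second is about as long as before, but it needs no boundedness assumption and no preliminary choice of a best misreport.

Below, we review earlier work and set out the model. We then prove the characterization, using no outside result. Finally, we show that the same inequality also justifies the algorithms of Oka et al.

## Related works

Proper scoring rules go back to Brier (1950); see Savage (1971) and Gneiting and Raftery (2007) for their theory. We need only their definition.

The closest work is Oka et al. (2014), which contains the model, the theorem, and the only earlier proof that we know of. Two ideas below are theirs. The first is to improve the strategy and the declaration in turn, as in their Theorems 5 and 6. We apply one such step to an arbitrary declaration and obtain the whole first direction from it. The second is to test a reward function on an agent who strongly prefers action $j$ in scenario $j$. They use bounded rewards to make her follow this preference after *every* declaration. We need her to follow it only after an *optimal* one, which is the familiar exact-penalty idea from optimization.

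Shi, Conitzer, and Guo (2009) and Bacon et al. (2012) studied forecasters who can influence the outcome, with the aim of preventing harmful actions or encouraging effort. Papireddygari and Waggoner (2022) represented menus of contracts by scoring rules. Their Proposition 2 also uses the fact that, once behavior is fixed, the best report is the distribution it induces.

Oesterheld et al. (2023) showed that optimal forecasts need not be self-fulfilling when the outcome distribution is an arbitrary function of the forecast. The present setting differs because the same agent chooses the forecast and the response, with a single objective.

## Model

We use the model of Oka et al. (2014). Fix a set of actions $M=\{1,\ldots,m\}$, and let $\Pi$ be the set of probability distributions over $M$.

**Definition 1 (Agent).** *An agent consists of a finite set $N$ of scenarios, a probability distribution $p$ over $N$, and vectors $g_j\in\mathbb R^m$ for $j\in N$. The entry $g_{i,j}$ of $g_j$ is her gross utility for action $i$ in scenario $j$.*

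**Definition 2 (Reward function).** *A reward function is any map $r:\Pi\to\mathbb R^m$. It pays $r_i(\pi)$ to an agent who declares $\pi$ and takes action $i$. It is a strictly proper scoring rule if*

$$q\cdot r(q)>q\cdot r(\pi)\qquad\text{for all distinct } q,\pi\in\Pi.$$

The agent declares first, then learns the scenario, and then acts.

**Definition 3 (Strategy and expected utility).** *A strategy $S$ assigns a distribution $s_j\in\Pi$ to each scenario $j$. It is deterministic if each $s_j$ is concentrated on one action. It induces the action distribution $Sp=\sum_j p_js_j$, and with declaration $\pi$ it has expected utility*

$$u(S,\pi)=\sum_{j\in N}p_j\,s_j\cdot g_j+(Sp)\cdot r(\pi).\tag{1}$$

**Definition 4 (Best response).** *$S$ is a best response to $\pi$ if, for every $j\in N$, the distribution $s_j$ maximizes $s_j\cdot(g_j+r(\pi))$.*

An average never exceeds the largest of its terms. Hence $S$ is a best response exactly when each $s_j$ uses only the largest entries of $g_j+r(\pi)$. In particular, a deterministic best response always exists, and if there is just one, it is the only best response. Every best response attains the value

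$$V(\pi)=\max_S u(S,\pi).$$

**Definition 5 (Optimal and self-fulfilling declarations).** *A declaration $\pi$ is optimal if it maximizes $V$ over $\Pi$. It is self-fulfilling if $Sp=\pi$ for some best response $S$ to $\pi$.*

For example, let our volunteer have the following gross utilities.

| | free (probability 3/4) | busy (probability 1/4) |
|---|---|---|
| morning | 2 | 0 |
| evening | 0 | 2 |

Let the reward be the quadratic rule $r_i(\pi)=2\pi_i-\sum_k\pi_k^2$. After declaring $(1/2,1/2)$, she works in the morning if free and in the evening if busy. Her action distribution is then $(3/4,1/4)$, so the declaration is not self-fulfilling. Keeping this strategy and declaring $(3/4,1/4)$ instead raises her expected utility from $5/2$ to $21/8$.

## Characteristics of the Reward Mechanism

The improvement in the example is available whenever a strictly proper rule is used, and this is the whole proof of sufficiency.

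**Theorem 1.** *If $r$ is a strictly proper scoring rule, then every agent has an optimal declaration, and all her optimal declarations are self-fulfilling.*

*Proof.* Take any declaration $\pi$ and a deterministic best response $S$ to it. Only the last term of (1) depends on the declaration, so strict properness gives

$$V(\pi)=u(S,\pi)\le u(S,Sp)\le V(Sp),\tag{2}$$

where the first inequality is strict unless $Sp=\pi$. There are finitely many deterministic strategies $S$, so by (2) the best of the declarations $Sp$ is optimal. If $\pi$ is optimal, then (2) holds with equality throughout. Thus $Sp=\pi$, and $\pi$ is self-fulfilling. □

For the converse, we penalize an agent for departing from a prescribed behavior, which turns her into an ordinary forecaster.

**Theorem 2.** *If every agent has an optimal declaration, and all her optimal declarations are self-fulfilling, then $r$ is a strictly proper scoring rule.*

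*Proof.* An agent with zero gross utilities has $V(\pi)=\max_i r_i(\pi)$. This function attains a maximum $\alpha$, so no reward exceeds $\alpha$.

Fix $q\in\Pi$ and a number $C>\alpha-q\cdot r(q)\ge0$. Consider the agent with

$$N=\{j:q_j>0\},\qquad p_j=q_j,\qquad g_{j,j}=0,\qquad g_{i,j}=-C/q_j\quad(i\ne j).$$

The strategy $I$ that takes action $j$ in scenario $j$ has $Ip=q$ and $u(I,\pi)=q\cdot r(\pi)$. Any other deterministic strategy $S$ loses at least $C$ in expected gross utility, so for every $\pi$,

$$u(S,\pi)\le\alpha-C<q\cdot r(q)\le V(q).\tag{3}$$

Hence $I$ is the only deterministic best response to an optimal declaration, and therefore the only best response. Being self-fulfilling, that declaration equals $Ip=q$. So $q$ is the unique optimal declaration, and for all $\pi\ne q$,

$$q\cdot r(\pi)\le V(\pi)<V(q)=q\cdot r(q).\qquad\square$$

Together, the two theorems give the characterization. Theorem 1 contains Theorem 1 of Oka et al. The contrapositive of Theorem 2 is their Theorem 2: provided that optimal declarations exist, as they assume, a reward function that is not strictly proper gives some agent an optimal declaration that is not self-fulfilling.

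The following remarks are not needed for the proof. They explain the form of the statement, taking $m=2$ in the examples.

**Existence cannot be omitted.** Let both actions pay $\pi_1$ when $\pi_1<1$, and $0$ when $\pi_1=1$. No agent has an optimal declaration, so all optimal declarations are vacuously self-fulfilling. Yet this reward function is not strictly proper.

**"All" cannot be weakened to "some."** Let $r=0$, which is not strictly proper. Every declaration is optimal, and the distribution induced by any best response is self-fulfilling.

**Boundedness is a real restriction.** Let $r(\pi)=(0,-1/\pi_1)$ when $\pi_1>0$, and $r(\pi)=(0,0)$ when $\pi_1=0$. Every agent finds $(0,1)$ optimal, but the rewards are unbounded below. The original necessity proof excludes such functions, while Theorem 2 covers them.

**The logarithmic rule can be included.** Both proofs remain valid if rewards may equal $-\infty$, with $0\cdot(-\infty)=0$, provided that $q\cdot r(q)$ is finite for every $q$. Indeed, each $r(\pi)$ then has a finite entry, so $V$ and $\alpha$ are finite and $C$ can be chosen as before. This covers $r_i(\pi)=\log\pi_i$.

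## Finding a Declaration

Oka et al. (2014) also gave an exact method and a heuristic for the agent's problem (their Theorems 5 and 6). Inequality (2) yields both guarantees.

**Theorem 3.** *Let $r$ be a strictly proper scoring rule, and fix an agent.*

1. *If $\hat S$ maximizes $u(S,Sp)$ over deterministic strategies, then $\hat Sp$ is an optimal declaration.*
2. *Starting from any $\pi$, repeatedly choose a deterministic best response $S$ to $\pi$, stop if $Sp=\pi$, and otherwise replace $\pi$ by $Sp$. This process stops at a self-fulfilling declaration.*

*Proof.* For any $\pi$ with deterministic best response $S$, inequality (2) gives $V(\pi)\le u(S,Sp)\le u(\hat S,\hat Sp)\le V(\hat Sp)$. This proves the first claim.

In the second, each replacement strictly increases $V$, by (2), and lands in the finite set of distributions induced by deterministic strategies. The process therefore stops, and its stopping condition makes $\pi$ self-fulfilling. □

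## Conclusions

We reproved the characterization of Oka et al. (2014) for risk-neutral agents with quasi-linear utility and finitely many actions and scenarios. Under a strictly proper rule, an agent whose declaration is not self-fulfilling gains by declaring what she would actually do. Conversely, a finite penalty makes an agent's optimal behavior follow any prescribed distribution, so a reward function that works for all agents must be strictly proper. Neither direction assumes that rewards are bounded or continuous.
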